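\documentclass{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{times}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{On the Approximability of Learning Half-Spaces from Label Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In learning from label proportions, examples come in bags, and only the fraction of positive labels in each bag is revealed. Given that some half-space matches the proportion of every bag, what fraction of the bags can be matched by a half-space found in polynomial time?

We answer this question for every bag size. Unless $\textup{NP}=\textup{RP}$, the optimal fraction is $2/5$ for bags of size two, $2/9$ for bags of size three, and $0$ for bags of size four or more, both over the reals and over the boolean cube. Over the reals, bags of size four do not even allow weak learning. No efficient algorithm matches an inverse-polynomial fraction of them, even if it may output an arbitrary function of polynomially many half-spaces, and given $M$ such bags it is hard to find a half-space that matches $M^{\epsilon}$ of them. The best previous lower bound allowed a quarter of the bags to be matched.
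\end{abstract}

\section{Introduction}

This paper concerns the difficulty of learning a half-space when labels are revealed only in aggregate. The examples arrive in bags, and the learner is told how many points of each bag are positive, but not which ones. Such data come from polls, and from medical or commercial records whose labels have been pooled for privacy. If every bag is a single point, linear programming finds a consistent half-space. We ask how much of this guarantee survives as the bags grow.

Fish and Reyzin~\cite{FR} began the computational study of learning from label proportions (LLP) with the case of one bag. They proved that it can be harder than PAC learning, and showed that half-spaces remain learnable under the uniform distribution. They left open the case of several bags, where they expected more positive results. In the standard model for that case, due to Yu et al.~\cite{Yu}, bags are drawn independently from a distribution over bags.

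Saket~\cite{S21,S22} studied half-spaces in this model, scoring a hypothesis by the fraction of bags whose proportion it matches. His algorithms match a $2/5$ fraction of bags of size at most two and a $1/12$ fraction of bags of size at most three. He proved it NP-hard to exceed $4/9$ for size two and $1/q$ for size $q$, even with a function of constantly many half-spaces. For $q\ge4$ he obtained an $\Omega(1/q)$ guarantee, but only for a weaker notion of matching a bag. Brahmbhatt et al.~\cite{BSR} later gave efficient algorithms for random bags of Gaussian points, and Guruswami and Saket~\cite{GS} proved hardness results for disjunctions and parities. To our knowledge, the optimal fraction for half-spaces was not known for any $q\ge2$. We determine it for all $q$.

\begin{center}
\begin{tabular}{l|ccc}
largest bag size & $2$ & $3$ & $q\ge4$\\ \hline
previous algorithm~\cite{S21,S22} & $2/5$ & $1/12$ & none\\
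previous hardness~\cite{S22} & $4/9$ & $1/3$ & $1/q$\\
optimal fraction (this paper) & $2/5$ & $2/9$ & $0$
\end{tabular}
\end{center}

Section~\ref{sec:model} defines the model and states the results. Section~\ref{sec:four} proves the strongest of them: with bags of size four in dimension $d$, no efficient learner reaches accuracy $d^{-C}$ for any constant $C$, even by combining polynomially many half-spaces. The main new step is a gap amplification in which the soundness error falls faster than any fixed power of the dimension. It also gives a hardness result for the model of Fish and Reyzin with just two bags. Section~\ref{sec:small} shows that $2/5$ and $2/9$ cannot be exceeded, and moves the constant thresholds to the boolean cube. Section~\ref{sec:alg} gives the matching algorithm for size three. There we also show that a function of constantly many half-spaces attains $4/9$ for size two, so that both of Saket's constants for that size are optimal, for different hypothesis classes. Our reductions, unlike his, are randomized.

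\section{Model and sample complexity}\label{sec:model}

A \emph{half-space} is a function $h(x)=\one[\ip{w}{x}+\theta>0]$. A \emph{bag} is a multi-set $B$ of points of $\mathbb{Q}^d$ together with an integer, its \emph{count}. A hypothesis $h$ \emph{satisfies} the bag if $\sum_{x\in B}h(x)$ equals the count. The bag is \emph{monochromatic} if its count is $0$ or $|B|$, and \emph{mixed} otherwise. The \emph{accuracy} of $h$ on a distribution $D$ over bags is the probability that $h$ satisfies a bag drawn from $D$. We call $D$ \emph{realizable} if some half-space has accuracy $1$.

\begin{definition}
An \textbf{efficient learner with accuracy $\alpha$ for bags of size $q$} is an algorithm that, given independent bags from any realizable distribution over bags of at most $q$ points, runs in time polynomial in $d$ and the bit length of the points, and with probability at least $2/3$ outputs a hypothesis of accuracy at least $\alpha$. Let $\alpha_q$ be the supremum of the constants $\alpha$ attained by learners that output a half-space.
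\end{definition}

\begin{theorem}\label{thm:main}
Suppose $\textup{NP}\ne\textup{RP}$. Then $\alpha_2=2/5$, $\alpha_3=2/9$, and $\alpha_q=0$ for all $q\ge4$. The same values hold when all points lie in $\{0,1\}^d$.
\end{theorem}

A \emph{combination of half-spaces} is a function $g(h_1(x),\dots,h_\ell(x))$, where the half-spaces $h_i$ are listed explicitly and $g$ is arbitrary. This includes threshold networks of any depth and decision trees with linear tests. Only the running time of the learner limits $\ell$.

\begin{theorem}\label{thm:four}
Suppose $\textup{NP}\ne\textup{RP}$, and let $C,\epsilon>0$ be constants.
\begin{enumerate}
\item[(a)] No efficient learner that outputs a combination of half-spaces has accuracy $d^{-C}$ for bags of size four.
\item[(b)] No randomized polynomial-time algorithm, given $M$ bags of size four that are all satisfied by one half-space, finds a half-space that satisfies $M^\epsilon$ of them.
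\end{enumerate}
\end{theorem}

Some restriction on the hypothesis is needed in (a), since a random hash function satisfies a constant fraction of any bags made of four distinct points.

The difficulty is purely computational. Consider an event that is a fixed function of a bag's count and of the labels a half-space gives to its at most four points. By Sauer's lemma, as the half-space varies these events form a class of VC dimension $O(d)$. Hence $O(d/\epsilon^2)$ bags estimate the accuracy of all half-spaces to within $\epsilon$. Moreover, by the relative deviation bound~\cite[Theorem 5.1]{BBL}, with probability $1-o(1)$ every event in such a class, of probability $p$, occurs in at most
\begin{equation}\label{eq:vc}
2pM+O(d\log M)
\end{equation}
of $M$ independent bags.

All the mixed bags in our reductions have the following form. Representing a linear equation by two nearby points is a familiar device in hardness proofs for noisy half-spaces~\cite{ABSS,GR}. Here a bag represents the disjunction of two equations, and no noise is needed.

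\begin{observation}\label{obs:gadget}
Suppose that $0<\ip{w^*}{e}<1$, that one of $\ip{w^*}{x},\ip{w^*}{y}$ is $0$, and that the other is at least $1$. Let
\[B_2=\{x-e,\ y-e\},\qquad B_3=B_2\cup\{y+e\},\qquad B_4=B_3\cup\{x+e\}.\]
Then the half-space $\one[\ip{w^*}{\cdot}>0]$ labels exactly $q-1$ points of $B_q$ positively.
\end{observation}
\begin{proof}
Exactly one point of $B_2$ is positive, and both $x+e$ and $y+e$ are positive.
\end{proof}

We say that $h$ \emph{splits} $x$ if $h(x+e)\ne h(x-e)$. A hypothesis that splits neither $x$ nor $y$ labels an even number of points of $B_4$ positively, so it does not satisfy $B_4$ with count $3$.

\section{Hardness of learning from bags of size four}\label{sec:four}

We derive Theorem~\ref{thm:four} from the following reduction.

\begin{theorem}\label{thm:split}
There is an absolute constant $c_0$ such that for every $C$, a randomized polynomial-time reduction maps each SAT formula to a dimension $d$, a vector $e\in\mathbb{Q}^d$, and an efficiently samplable distribution over pairs $x,y\in\mathbb{Q}^d$, with the following properties. All these vectors have bit length at most $d^{c_0}$. If the formula is satisfiable, a single $w^*$ meets the hypothesis of Observation~\ref{obs:gadget} for all the pairs. If it is not, then with probability $1-o(1)$ over the reduction, every half-space splits $x$ or $y$ with probability at most $d^{-C}$.
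\end{theorem}

Our coordinates will be low-degree monomials in the variables of a constraint system. A test of degree $j$ then needs dimension $n^{O(j)}$. If the test reads only $j$ blocks of variables, we should expect it to be fooled with probability $n^{-O(j)}$, which is a fixed power of the dimension. To do better we use the function of Ambainis~\cite{Amb},
\[S(y_1,y_2,y_3,y_4)=\tfrac12(y_1y_2+y_2y_3+y_3y_4-y_4y_1).\]
On inputs from $\{\pm1\}$ it equals $y_2y_3$ if $y_2=y_4$ and $y_1y_2$ otherwise, so it takes values in $\{\pm1\}$. Let $S_r$ be the function of $4^r$ inputs computed by a complete $4$-ary tree of height $r$ with $S$ at every internal node. It has degree $2^r$, yet $3^r$ inputs must be fixed to make it constant. O'Donnell et al.~\cite{OSTWZ} used this gap to prove lower bounds for parity decision trees. We turn it into dimension $n^{O(r2^r)}$ and soundness error about $n^{-3^r}$.

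\subsection{The reduction}

We start from a PCP with low error.

\begin{theorem}[Dinur et al.~\cite{DFKRS}]\label{thm:pcp}
There is a constant $Q$ for which the following is NP-hard. Given $n$ constraints, each on at most $Q$ variables over an alphabet $\Sigma$ with $\log|\Sigma|=\Theta(\sqrt{\log n})$, decide whether all the constraints can be satisfied or at most a $2/|\Sigma|$ fraction can.
\end{theorem}

Fix such a system and a constant $r\ge1$, and assume throughout that $n$ is large in terms of $r$. Set
\[N=4^r,\qquad J=(r+3)2^r,\qquad k=\lceil\log^2n\rceil,\qquad d=n^{(5Q+4)J}.\]

\paragraph{Groups.} As in Zuckerman's randomized amplification~\cite{Zuc}, choose $n^3$ \emph{groups}, each consisting of $\lceil4\log n/\log|\Sigma|\rceil$ independent uniformly random constraints. A fixed set of at most $|\Sigma|^{-1/2}n$ constraints contains a given group with probability at most $n^{-2}$. It therefore contains $n^2$ groups with probability at most $\binom{n^3}{n^2}n^{-2n^2}\le(3/n)^{n^2}$. By a union bound over $2^n$ sets, with probability $1-o(1)$,
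\begin{equation}\label{eq:groups}
\text{every set of at most $|\Sigma|^{-1/2}n$ constraints contains at most a $1/n$ fraction of the groups.}
\end{equation}
A \emph{block} is the set of variables of one constraint or of one group. Each block has at most $n^{5Q}$ assignments. For a partial assignment $a$, let $\one_a$ be the function indicating that a full assignment extends $a$.

\paragraph{Coordinates.} Let $F_j$ be the span of the real functions of a full assignment that depend only on a union of $j$ blocks. Thus $F_0$ consists of the constants and $F_iF_j\subseteq F_{i+j}$. Distinguish a symbol $0\in\Sigma$. A basis of $F_j$ is given by the \emph{monomials} $\one_a$, where $a$ gives nonzero symbols to a subset of a union of $j$ blocks. The empty $a$ gives the constant $1$. The space $F_J$ has at most $(n^3+n)^Jn^{5QJ}\le d$ monomials. We use them as coordinates, padding with zeros to regard $F_J$ as a subspace of $\mathbb{R}^d$.

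By inclusion--exclusion, the coefficient of $\one_a$ in $f$ is a signed sum of $2^{|a|}\le d$ values of $f$. So a function in $F_J$ with values in $\{0,1,2\}$ has integer coordinates of magnitude at most $2d$.

Let $v_c\in F_1$ indicate that constraint $c$ is violated. Let $Z$ be the span of the products $v_cm$ over all constraints $c$ and monomials $m\in F_{J-1}$, and let $P$ be the orthogonal projection onto $Z^\perp$. Projecting the examples in this way is the folding technique of Khot and Saket~\cite{KS}.

\paragraph{Pairs.} Choose groups $u_1,\dots,u_N$ independently and uniformly from the list. For each $i$, independently choose a uniformly random function $b_i$ from the assignments of the variables of $u_i$ to $\{\pm1\}$, and view it as an element of $F_1$. Let
\[G=S_r(b_1,\dots,b_N)\in F_{2^r},\qquad \xi=\sum_m\rho_m m,\]
where $m$ ranges over the monomials of $F_{J-2^r}$ and the $\rho_m$ are independent and uniform in $\{1,\dots,2^n\}$. With $H=d!\,(2d)^d$ and $\eta=1/(4dH)$, output
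\[x=P\big((1+G)\xi\big),\qquad y=P\big((1-G)\xi\big),\qquad e=\eta P(1).\]
This takes polynomial time. Since $Z$ has an integer basis with entries of magnitude at most $2d$, the bit length is at most $d^{c_0}$ for a $c_0$ that does not depend on $r$.

Suppose the system is satisfiable. Evaluation at a satisfying assignment is a linear functional that vanishes on $Z$, so it has the form $f\mapsto\ip{w^*}{Pf}$. At this assignment $G=\pm1$ and $\xi\ge1$. Hence one of $\ip{w^*}{x},\ip{w^*}{y}$ is $0$, the other is at least $2$, and $\ip{w^*}{e}=\eta$, as required.

\subsection{Soundness}

Now suppose that at most a $2/|\Sigma|$ fraction of the constraints can be satisfied, and that \eqref{eq:groups} holds. Call a linear functional $W$ on $F_j$ \emph{admissible} if $W(1)\ne0$ and $W(v_cf)=0$ for all constraints $c$ and all $f\in F_{j-1}$. This is a signed version of a Sherali--Adams pseudo-expectation. It can be conditioned: if $m\in F_i$ with $i<j$ and $W(m)\ne0$, then $W_m(f)=W(mf)$ is admissible on $F_{j-i}$.

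We first show that an admissible functional is spread over many assignments on almost every group.

\begin{lemma}\label{lem:branch}
Let $W$ be admissible on $F_j$, where $j\ge2$. For all but a $1/n$ fraction of the groups, there are $k$ distinct assignments $a$ to the variables of the group, and functions $f_a\in F_1$, such that $W(\one_af_a)\ne0$.
\end{lemma}
\begin{proof}
For each constraint $c$, the indicators of the assignments to its variables sum to $1$. So some such assignment $\sigma_c$ has $W(\one_{\sigma_c})\ne0$. It satisfies $c$, because otherwise $\one_{\sigma_c}=v_c\one_{\sigma_c}$. Give each variable the list of values that it receives under the assignments $\sigma_c$. Let $A$ be the set of constraints all of whose variables have lists of size less than $k$. Choosing independent random values from the lists satisfies each constraint of $A$ with probability at least $k^{-Q}$. Therefore $|A|\le2k^Qn/|\Sigma|\le|\Sigma|^{-1/2}n$.

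By \eqref{eq:groups}, all but a $1/n$ fraction of the groups contain a variable whose list has at least $k$ values. Fix such a group and variable. For each value in the list, take a $\sigma_c$ that assigns it. We have $0\ne W(\one_{\sigma_c})=\sum_aW(\one_a\one_{\sigma_c})$, where $a$ ranges over the assignments to the group. Some term is nonzero, and its $a$ must give the variable the chosen value. Different values thus yield different assignments $a$.
\end{proof}

Next we apply this along the tree. For a tree of height $g\le r$, place a random group $u_i$ at each leaf $i$. Given the groups, draw two independent copies $b_i^0,b_i^1$ of each $b_i$. A \emph{selection} is a set $T$ of $2^g$ leaves obtained by starting at the root and keeping two of the four children of every node reached. Put
\[\Delta_T=\prod_{i\in T}(b_i^0-b_i^1).\]
Call the groups at the leaves \emph{good for $W$} if there is a set $\cM\subseteq F_{2^{g+1}}$ of at most $k^{2^g}$ functions such that
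\begin{itemize}
\item $W(m)\ne0$ for every $m\in\cM$, and
\item with probability at least $1-2^{g-k}$ over the $b_i^0,b_i^1$, there are $m\in\cM$ and a selection $T$ such that $\Delta_Tm$ is a nonzero scalar multiple of $m$.
\end{itemize}

\begin{lemma}\label{lem:good}
Let $p_0=1/n$ and $p_g=4\big(k^{2^{g-1}}p_{g-1}\big)^3$. If $W$ is admissible on $F_j$ with $j\ge2^{g+1}$, then the groups at the leaves of a tree of height $g$ are good for $W$ with probability at least $1-p_g$.
\end{lemma}
\begin{proof}
For $g=0$, let $\cM$ consist of the $k$ functions $\one_af_a$ of Lemma~\ref{lem:branch}. With probability $1-2^{-k}$, the two copies of $b$ differ on one of these assignments $a$, and then $(b^0-b^1)\one_af_a=\pm2\cdot\one_af_a$.

For $g\ge1$, reveal the groups below the four children of the root, one child at a time. Until some child has succeeded, say that a child \emph{succeeds} if its groups are good for $W$. At the first success, fix a set $\cM\subseteq F_{2^g}$ that witnesses it. A later child succeeds if its groups are good for $W_m$ for every $m\in\cM$. Each $W_m$ is admissible on $F_{j-2^g}$, and $j-2^g\ge2^g$. By induction and a union bound, each child fails with probability at most $k^{2^{g-1}}p_{g-1}$, conditionally on the earlier children. So three or more children fail with probability at most $p_g$.

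Otherwise there is a second success, witnessed by sets $\cM_m$ for $m\in\cM$. Consider the products $mm'$ with $m\in\cM$ and $m'\in\cM_m$. There are at most $k^{2^g}$ of them, they lie in $F_{2^{g+1}}$, and $W(mm')=W_m(m')\ne0$. Except with probability $2^{g-1-k}$, the functions below the first successful child provide a suitable $m$ and $T$. The functions below the second are independent of these, and except with the same probability they provide a suitable $m'\in\cM_m$ and $T'$. Then $T\cup T'$ is a selection, and $\Delta_{T\cup T'}mm'$ is a nonzero multiple of $mm'$.
\end{proof}

For $\omega\in\{0,1\}^{4^g}$, let $G_\omega=S_g(b_1^{\omega_1},b_2^{\omega_2},\dots)$. The next identity links these functions to the selections. What matters is that the degree of its multipliers is far below $3^g$.

\begin{lemma}\label{lem:identity}
For every selection $T$ in a tree of height $g$, the function $\Delta_T$ is a sum of terms $f\cdot(G_\omega-G_{\omega'})$ with $f\in F_{g2^g}$.
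\end{lemma}
\begin{proof}
This is immediate for $g=0$. For $g\ge1$, write $G_\omega=S(Y_1,Y_2,Y_3,Y_4)$, where $Y_i\in F_{2^{g-1}}$ is the function computed at the $i$th child. The $Y_i$ depend on disjoint parts of $\omega$, so their versions can be varied separately. Let $\delta_i$ be any difference of two versions of $Y_i$, and let $U$ be the linear span of the differences $G_\omega-G_{\omega'}$. Varying one child shows that, for any versions of the others, $U$ contains
\[\delta_1(Y_2-Y_4),\qquad\delta_2(Y_1+Y_3),\qquad\delta_3(Y_2+Y_4),\qquad\delta_4(Y_3-Y_1).\]
Varying a second child shows that $U$ contains $\delta_1\delta_2$, $\delta_2\delta_3$, $\delta_3\delta_4$ and $\delta_1\delta_4$. For the other two pairs we use $Y_i^2=1$:
\begin{align*}
2\delta_1\delta_3&=\delta_3Y_2\cdot\delta_1(Y_2-Y_4)+\delta_1Y_2\cdot\delta_3(Y_2+Y_4),\\
2\delta_2\delta_4&=\delta_4Y_3\cdot\delta_2(Y_1+Y_3)+\delta_2Y_3\cdot\delta_4(Y_3-Y_1).
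\end{align*}
So whenever $i\ne j$, the product $\delta_i\delta_j$ is a sum of elements of $U$ multiplied by elements of $F_{2^g}$.

Suppose $T$ keeps children $i$ and $j$ of the root. By induction, $\Delta_T$ is a sum of terms $ff'\delta_i\delta_j$ with $f,f'\in F_{(g-1)2^{g-1}}$. The claim follows because $2(g-1)2^{g-1}+2^g=g2^g$.
\end{proof}

\begin{lemma}\label{lem:exact}
Let $W$ be admissible on $F_J$ and let $s\in\{\pm1\}$. The probability that $W((1+sG)f)=0$ for all $f\in F_{J-2^r}$ is at most $n^{1-3^r}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:good}, the groups $u_1,\dots,u_N$ are good for $W$ except with probability $p_r=n^{-3^r}(\log n)^{O_r(1)}$. Fix good groups with witness $\cM$. Let $\pi$ be the probability of the event in the statement over the independent functions $b_1,\dots,b_N$. Apply the Cauchy--Schwarz inequality once for each $b_i$, replacing it by two independent copies. This shows that the event holds for all $2^N$ functions $G_\omega$ simultaneously with probability at least $\pi^{2^N}$.

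When it does, $W((G_\omega-G_{\omega'})f)=0$ for all $\omega,\omega'$ and $f\in F_{J-2^r}$. Since $J-2^r=r2^r+2^{r+1}$, Lemma~\ref{lem:identity} then gives $W(\Delta_Tm)=0$ for every selection $T$ and every $m\in\cM$. By the definition of good groups, this has probability at most $2^{r-k}$. Thus $\pi\le2^{(r-k)/2^N}$, which is smaller than any inverse polynomial in $n$ because $N$ is constant and $k\ge\log^2n$. Adding $p_r$ proves the lemma.
\end{proof}

It remains to pass from exact equations to half-spaces.

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Fix a half-space $(w,\theta)$ and let $W(f)=\ip{w}{Pf}$, which vanishes on $Z$. If $W(1)=0$ then $\ip{w}{e}=0$ and nothing is split, so assume $W(1)\ne0$. Call a pair $(s,G)$ \emph{quiet} if $|W((1+sG)m)|\le2\eta|W(1)|$ for every monomial $m\in F_{J-2^r}$. Let $Z'$ be spanned by the generators of $Z$ together with all these functions $(1+sG)m$ for quiet pairs.

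We claim that $1\notin Z'$. Otherwise $1$ is a combination of at most $d$ linearly independent generators. Their coordinates are integers of magnitude at most $2d$, so by Cramer's rule the coefficients have magnitude at most $H$. This gives $|W(1)|\le dH\cdot2\eta|W(1)|=|W(1)|/2$, a contradiction. Hence some linear functional vanishes on $Z'$ but not on $1$. It is admissible, and applying Lemma~\ref{lem:exact} to it shows that, for each $s$, the pair $(s,G)$ is quiet with probability at most $n^{1-3^r}$.

Suppose $(1,G)$ is not quiet. To split $x$, the half-space needs
\[\Big|\theta+\sum_m\rho_mW((1+G)m)\Big|\le\eta|W(1)|.\]
Some $\rho_m$ has a coefficient of magnitude greater than $2\eta|W(1)|$. Given the others, at most one of its $2^n$ values satisfies the inequality. The same argument applies to $(-1,G)$ and $y$. So the half-space splits $x$ or $y$ with probability at most $2(n^{1-3^r}+2^{-n})\le n^{2-3^r}$. This is at most $d^{-C}$ once $3^r-2\ge C(5Q+4)(r+3)2^r$, which holds for a large enough constant $r$.
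\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
In each part we decide SAT with bounded error. This suffices because $\textup{NP}\subseteq\textup{BPP}$ implies $\textup{NP}=\textup{RP}$.

(a) On points of bit length $d^{c_0}$, the learner runs in time $d^{C'}$, and so lists at most $d^{C'}$ half-spaces, for a constant $C'$ depending only on the learner. Apply Theorem~\ref{thm:split} with exponent $C+C'+1$, and run the learner for at most $d^{C'}$ steps on the bags $B_4$ with count $3$. If the formula is satisfiable, the distribution is realizable, so with probability at least $2/3$ the output has accuracy $d^{-C}$. A combination splits a point only if one of its half-spaces does. Hence some listed half-space splits $x$ or $y$ with probability at least $d^{-C-C'}$. If the formula is unsatisfiable, each does so with probability at most $d^{-C-C'-1}$. Polynomially many fresh pairs distinguish these cases.

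(b) Apply Theorem~\ref{thm:split} with an integer exponent $C\ge2/\epsilon$, and draw $M=d^C$ bags $B_4$. If the formula is satisfiable, one half-space satisfies them all. Otherwise, by \eqref{eq:vc}, with probability $1-o(1)$ every half-space satisfies only $O(d\log M)<d^2\le M^\epsilon$ of them.
\end{proof}

The hardness does not depend on requiring an exact match. In the model of~\cite{FR}, a bag is a large independent sample from a distribution, and the proportion $p_h=\mathbb{P}[h(x)=1]$ need only approximate that of the target. Two such bags are already enough.

\begin{corollary}
Suppose $\textup{NP}\ne\textup{RP}$ and let $C>0$. Consider two distributions on which a target half-space has proportions $1$ and $1/2$. No polynomial-time algorithm, given a sample from each and the label proportions of the two samples, can be guaranteed to find, with probability $2/3$, a combination of half-spaces whose proportions on the two distributions differ by $d^{-C}$.
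\end{corollary}
\begin{proof}
Draw a pair from Theorem~\ref{thm:split}, choose one of $x,y$ uniformly, and add $e$ for the first distribution or subtract $e$ for the second. If the formula is satisfiable, the target proportions are $1$ and $1/2$. The first sample has label proportion $1$, and we try every possible value for the second. The two proportions of a hypothesis differ by at most the probability that it splits $x$ or $y$, so the proof of Theorem~\ref{thm:four}(a) applies.
\end{proof}

\section{Hardness of learning from smaller bags}\label{sec:small}

We now turn to the constant thresholds. We include $q=4$ again, because this reduction uses small integers and so can be moved to the cube. Let
\[(a_2,a_3,a_4)=(\tfrac25,\tfrac29,0),\qquad(\beta_2,\beta_3,\beta_4)=(\tfrac12,\tfrac14,0),\qquad\text{so that}\quad a_q2^{-q}+(1-a_q)\beta_q=a_q.\]

\begin{theorem}\label{thm:small}
Let $q\in\{2,3,4\}$ and $\epsilon>0$. Given an efficient sampler for bags of size $q$ whose coordinates are polynomially bounded integers, it is NP-hard to decide whether the distribution is realizable or every half-space has accuracy at most $a_q+\epsilon$.
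\end{theorem}

We reduce from Smooth Label Cover. An instance is a regular graph $(V,E)$ with two maps $\pi_{uv},\pi_{vu}:[L]\to[L']$ for each edge $\{u,v\}$. A labeling $\sigma:V\to[L]$ satisfies the edge if $\pi_{uv}(\sigma(u))=\pi_{vu}(\sigma(v))$.

\begin{theorem}[Guruswami et al.~\cite{GRSW}, as stated in~\cite{BRS}]\label{thm:slc}
For all $\zeta,\gamma>0$ there are $L,L'$ and $t$, with $t$ depending only on $\zeta$, such that it is NP-hard to decide whether all edges or less than a $\zeta$ fraction can be satisfied, on instances with the following properties. Every preimage $\pi_{uv}^{-1}(j)$ has size at most $t$. For every $u$ and $i\ne i'$, we have $\pi_{uv}(i)=\pi_{uv}(i')$ for at most a $\gamma$ fraction of the edges at $u$. For every $\delta$, any $\delta|V|$ vertices induce at least $\delta^2|E|/2$ edges.
\end{theorem}

The decoding of labels below follows~\cite{KS,GRSW,BRS}. The new ingredient is to give the points of monochromatic and mixed bags the same mean but very different variances. A half-space that is biased enough to gain on the monochromatic bags then loses almost all the mixed ones.

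\begin{proof}[Proof of Theorem~\ref{thm:small}]
We use constants $\delta,m,\tau,\zeta,\gamma,\Lambda$, chosen in that order. The coordinates are $V\times[L]$, and $w_v$ denotes the restriction of $w$ to $\{v\}\times[L]$. For each edge $\{u,v\}$ and $j\in[L']$, let $\phi$ be the indicator vector of $\{u\}\times\pi_{uv}^{-1}(j)$ minus that of $\{v\}\times\pi_{vu}^{-1}(j)$. Let $\xi_m$ equal $(m+1)/2$ with probability $1/m$ and $1/2$ otherwise. It has mean $1$ and variance $(m-1)/4$.

To draw a bag, choose $v\in V$ uniformly and let $z=\sum_\phi\rho_\phi\phi$, with the $\rho_\phi$ independent and uniform in $\{1,\dots,\Lambda\}$. Form $q$ points supported on $\{v\}\times[L]$ as follows, and add $z$ to each.
\begin{itemize}
\item With probability $a_q$, all $qL$ entries are independent copies of $\xi_{m^3}$. The count is $q$.
\item Otherwise, independently for each $i\in[L]$, let $(x_{v,i},y_{v,i})$ be $(2\xi_m,0)$ or $(0,2\xi_m)$ with equal probability, and let $e_{v,i}=1/(2L)$. The points are $B_q$ and the count is $q-1$.
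\end{itemize}
Scaling by $2L$ makes all coordinates polynomially bounded integers. If a labeling satisfies every edge, its indicator vector $w^*$ is orthogonal to every $\phi$. It then satisfies every monochromatic bag, and every mixed bag by Observation~\ref{obs:gadget}.

Now suppose that less than a $\zeta$ fraction of the edges can be satisfied. Fix a half-space $(w,\theta)$ and let $\kappa=\max_\phi|\ip{w}{\phi}|$. Call $v$ \emph{light} if $w_v=0$ or $\tau\|w_v\|_2<10\kappa$. Call any other vertex \emph{regular} if $\|w_v\|_\infty\le\tau\|w_v\|_2$, and \emph{peaked} if not.

\emph{Fewer than $\delta|V|$ vertices are peaked.} Suppose otherwise. Call a label $i$ of a peaked vertex $v$ \emph{large} if $|w_{v,i}|\ge\tau\|w_v\|_2/(10t)$. There are at most $s=100t^2/\tau^2$ large labels, and the other labels in any one preimage have total magnitude at most $\tau\|w_v\|_2/10$. Take $\gamma=\delta^2/(8s^2)$. Then at least a $\delta^2/2-2\gamma s^2=\delta^2/4$ fraction of the edges join two peaked vertices and have both maps injective on the large labels.

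Consider such an edge, with $\|w_u\|_2\ge\|w_v\|_2$. Let $i$ maximize $|w_{u,i}|$ and let $j=\pi_{uv}(i)$. The sum of $w_u$ over $\pi_{uv}^{-1}(j)$ has magnitude at least $0.9\tau\|w_u\|_2$. Since $u$ is not light, the sum of $w_v$ over $\pi_{vu}^{-1}(j)$ has magnitude at least $0.8\tau\|w_u\|_2\ge0.8\tau\|w_v\|_2$. This preimage has at most one large label, so it contains a label $i'$ with $|w_{v,i'}|\ge0.7\tau\|w_v\|_2$. Now give each peaked $v$ a random label among the at most $4/\tau^2$ of magnitude at least $\tau\|w_v\|_2/2$. In expectation this satisfies at least a $\delta^2\tau^4/64$ fraction of the edges, a contradiction for $\zeta=\delta^2\tau^4/64$.

\emph{Light vertices.} Let $R=R(m,L)$ bound the norms of the points before $z$ is added. If $w_v=0$, all points of the bag get the same label. Otherwise they do so unless $|\ip{w}{z}+\theta|\le R\|w_v\|_2<10R\kappa/\tau$. By considering the $\rho_\phi$ whose coefficient has magnitude $\kappa$, this has probability at most $(20R/\tau+1)/\Lambda\le\delta$ for large $\Lambda$. A mixed bag whose points get the same label is not satisfied, so the accuracy given $v$ is at most $a_q+\delta$.

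\emph{Regular vertices.} Rescale $(w,\theta)$ so that $\|w_v\|_2=1$, condition on $z$, and let $\mu=\theta+\ip{w}{z}+\sum_iw_{v,i}$. On a monochromatic bag, the values of $\ip{w}{\cdot}+\theta$ are independent, with mean $\mu$ and variance $(m^3-1)/4$. Its values $X,Y$ at $z+x$ and $z+y$ have mean $\mu$, variance $(m+1)/2$ and covariance $-1$. Also $|\ip{w}{e}|\le1$.

If $|\mu|>m$, then by Chebyshev's inequality all points of a mixed bag get the same label with probability $1-O(1/m)$. The accuracy is then at most $a_q+O(1/m)$.

Suppose $|\mu|\le m$. We use the Berry--Esseen theorem in the following form~\cite{Ben}: in fixed dimension, if independent centered vectors $\chi_i$ have a sum with identity covariance, then the probability that the sum lies in a convex set is within $O(\sum_i\mathbb{E}\|\chi_i\|_2^3)$ of the Gaussian probability. Here the error is $O_m(\sum_i|w_{v,i}|^3)=O_m(\tau)$, and we choose $\tau$ to make it at most $1/m$. Each point of a monochromatic bag is therefore positive with probability $1/2+O(m^{-1/2})$.

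The Gaussian approximating $(X,Y)$ has correlation $-2/(m+1)$, so it is within $O(1/m)$ in total variation of a product of two identical Gaussians. Thus, up to an error of $O(m^{-1/2})$, we have $|X|,|Y|>1$, and $X,Y$ are positive independently with a common probability $p$. When $|X|,|Y|>1$, adding $\pm e$ changes no label. Up to the same error, the mixed bag is satisfied with probability $2p(1-p)$ for $q=2$, with probability $p(1-p)$ for $q=3$, and never for $q=4$. Each of these is at most $\beta_q$, so the accuracy is at most $a_q2^{-q}+(1-a_q)\beta_q+O(m^{-1/2})=a_q+O(m^{-1/2})$.

Averaging over $v$, the accuracy is at most $a_q+2\delta+O(m^{-1/2})$, which is below $a_q+\epsilon$ for suitable $\delta$ and $m$.
\end{proof}

\subsection{The boolean cube}

Writing the integers in unary gives a half-space more freedom. A random ordering of the unary digits makes that freedom useless.

\begin{lemma}\label{lem:cube}
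Let $D$ be a distribution over bags of at most four points of $\{-K,\dots,K\}^d$, and let $\epsilon>0$. For some $N=\mathrm{poly}(K,d,1/\epsilon)$, bags from $D$ can be efficiently transformed into bags from a distribution $D'$ over $\{0,1\}^{2Nd}$ with the following properties. If $D$ is realizable, so is $D'$. The best accuracy of a half-space on $D'$ exceeds that on $D$ by at most $\epsilon$.
\end{lemma}
\begin{proof}
Give each coordinate $i$ a row of $2N$ positions. For each bag, order every row independently and uniformly at random. Encode each point $x$ of the bag by setting the first $N+x_i$ positions of row $i$ to $1$, and keep the count. Since $x$ is an affine function of its encoding, realizability is preserved.

Fix a half-space on the cube. Let $w_i$ be a median of its weights in row $i$, and call a weight minus $w_i$ the \emph{residual} of its position. Call the positions of ranks $N-K+1,\dots,N+K$ the \emph{middle} ones, and let $\rho$ be the largest magnitude of a middle residual in any row. The value of the half-space's affine form at the encoding of $x$ is within $Kd\rho$ of $\ip{w}{x}+\theta'$, where $\theta'$ is its value at the encoding of $0$. The half-space $(w,\theta')$ depends on the orderings but not on the bag. So it suffices to prove, for each fixed $x$, that
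\begin{equation}\label{eq:cube}
\mathbb{P}\big[\rho>0\text{ and }|\ip{w}{x}+\theta'|\le Kd\rho\big]\le\epsilon/4.
\end{equation}

In each row mark the $2s$ positions whose residuals are largest in magnitude, where $s\le N-2K$. Except with probability $2Kds/N$, no middle position is marked. Condition on such middle positions with $\rho>0$, take a row where $\rho$ is attained, and condition on the orderings of the other rows. In this row, $s$ of the marked residuals have the same sign, say positive, and they are at least $\rho$. At least $N-2K\ge s$ positions outside the middle have residual at most $0$. We can therefore fix $s$ disjoint pairs of positions outside the middle, each with weights differing by at least $\rho$.

The first $N-K$ positions form a uniformly random half of those outside the middle. This half separates each pair with probability at least $1/2$, and these events have pairwise covariance $O(1/s)$. By Chebyshev's inequality, it separates at least $s/4$ pairs except with probability $O(1/s)$. Condition on which pairs are separated and on the sides of all other positions. The orientations of the separated pairs are then independent fair bits, and each changes $\theta'$ by at least $\rho$. By the Littlewood--Offord inequality of Erd\H{o}s~\cite{Erd}, $\theta'$ lies in any given interval of length $\rho$ with probability $O(s^{-1/2})$. The probability in \eqref{eq:cube} is thus at most $2Kds/N+O(Kd/\sqrt s)$. Take $s$ to be a large multiple of $(Kd/\epsilon)^2$ and $N$ a large multiple of $Kds/\epsilon$.
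\end{proof}

\section{Efficient learning from bags of size two and three}\label{sec:alg}

We now show that $2/9$ is attainable. The plan is Saket's~\cite{S21,S22}: take the better of a linear program for the monochromatic bags and a random hyperplane rounding~\cite{GW} of a semidefinite program. The case $q=2$ below is his. The improvement for $q=3$ comes from a constraint that forces the three angles in a mixed bag to sum to at least $\pi$.

\begin{theorem}\label{thm:alg}
For $q\in\{2,3\}$ and every $\epsilon>0$, there is an efficient learner with accuracy $a_q-\epsilon$ for bags of size $q$ that outputs a half-space.
\end{theorem}
\begin{proof}
By uniform convergence, it suffices to satisfy an $a_q-O(\epsilon)$ fraction of a sample. Append a coordinate $1$ to each point. After slightly lowering its threshold term and rescaling, the target is given on the sample by a vector $w^*$ with $|\ip{w^*}{x}|\ge1$ for all $x$. As a solution to a linear program, it may be taken to have polynomial bit length.

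For a matrix $R$ and a bag with points $x_i$, let $\Gamma_{ij}=x_i^{\top}Rx_j$. We look for $R\succeq0$ such that in every bag:
\begin{enumerate}
\item[(i)] $\Gamma_{ii}\ge1$ for all $i$;
\item[(ii)] all $\Gamma_{ij}\ge0$ if the bag is monochromatic, and $\Gamma_{12}\le0$ if it is mixed of size two;
\item[(iii)] if the bag is mixed of size three, then $2\,\mathrm{diag}(\Gamma)-\Gamma-A\succeq0$ for some symmetric $A$ with nonnegative entries.
\end{enumerate}
The matrix $R=w^*w^{*\top}$ is feasible. To check (iii), let $v_i=\ip{w^*}{x_i}$ and number the points so that $v_1v_2<0$. Take $A_{12}=A_{21}=-2v_1v_2$ and all other entries zero. The matrix in (iii) is then $uu^\top$ for $u=(v_1,v_2,-v_3)$.

Draw a centered Gaussian vector $w$ with covariance $R$, and let $h(x)=\one[\ip{w}{x}>0]$. Points $i$ and $j$ get different labels with probability $\psi_{ij}/\pi$, where $\psi_{ij}\in[0,\pi]$ and $\cos\psi_{ij}=\Gamma_{ij}/\sqrt{\Gamma_{ii}\Gamma_{jj}}$. If three labels are not all equal, exactly two pairs differ. So three labels are not all equal with probability $(\psi_{12}+\psi_{13}+\psi_{23})/(2\pi)$.

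We claim that $\psi_{12}+\psi_{13}+\psi_{23}\ge\pi$ in a mixed bag of size three. Applying (iii) to the vector with entries $\lambda_i/\sqrt{\Gamma_{ii}}$ gives
\begin{equation}\label{eq:cop}
\sum_i\lambda_i^2\ge2\sum_{i<j}\lambda_i\lambda_j\cos\psi_{ij}\qquad\text{for all }\lambda_1,\lambda_2,\lambda_3\ge0.
\end{equation}
If the claim fails, there is a plane triangle with angles $\psi'_{ij}>\psi_{ij}$. Let $\lambda_1,\lambda_2,\lambda_3$ be its side lengths, with $\psi'_{ij}$ between sides $i$ and $j$. Adding the three instances of the law of cosines gives
\[\sum_i\lambda_i^2=2\sum_{i<j}\lambda_i\lambda_j\cos\psi'_{ij}<2\sum_{i<j}\lambda_i\lambda_j\cos\psi_{ij},\]
which contradicts \eqref{eq:cop}.

Since $w$ and $-w$ have the same distribution, complementary labelings are equally likely. So a mixed bag of size three is satisfied with probability at least $1/4$. By (ii), a mixed bag of size two is satisfied with probability at least $1/2$. In a monochromatic bag all angles are at most $\pi/2$, so such a bag of size $j\le3$ is satisfied with probability at least $2^{-j}$.

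Let $a$ be the fraction of monochromatic bags. The labels of their points are known, so linear programming satisfies all of them. The better of the two methods achieves
\[\max\big\{a,\ a2^{-q}+(1-a)\beta_q\big\}\ge a_q,\]
because the second term decreases in $a$ and the two terms agree at $a=a_q$. By Markov's inequality, the best of $O(1/\epsilon)$ roundings falls short of the expectation by at most $\epsilon$ with probability at least $0.9$.

Finally, the program need not be solved exactly. For any $\epsilon'>0$, the ellipsoid method finds in polynomial time $R\succeq0$ and nonnegative matrices $A$ that satisfy (i) and (ii) up to $\epsilon'$, and (iii) with $\Gamma+\epsilon'I$ in place of $\Gamma$. This weakens the bounds on the angles by $O(\sqrt{\epsilon'})$, so we take $\epsilon'=\epsilon^2$. Polynomially many bits of $w$ suffice, because by (i) each $\ip{w}{x}$ has bounded density.
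\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:alg} gives $\alpha_q\ge a_q$ for $q=2,3$, and it applies in particular on the cube. Suppose a learner has constant accuracy above $a_q$ for some $q\in\{2,3,4\}$, even just on the cube. Run it on the distribution from Theorem~\ref{thm:small}, transformed by Lemma~\ref{lem:cube}, with $\epsilon$ sufficiently small. Estimating the accuracy of its output decides an NP-hard problem with bounded error, so $\textup{NP}=\textup{RP}$. A learner for $q>4$ is also a learner for $q=4$.
\end{proof}

The bound $2/5$ is specific to a single half-space. For functions of constantly many half-spaces, Saket's hardness bound of $4/9$~\cite{S22} is the right answer.

\begin{observation}
For every $\epsilon>0$, there is an efficient learner with accuracy $4/9-\epsilon$ for bags of size two that outputs a combination of $O(1/\epsilon^2)$ half-spaces.
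\end{observation}
\begin{proof}
Let $h_0$ satisfy the monochromatic bags of the sample, and let $h_1,\dots,h_\ell$ be independent roundings as above. For $\ell=O(1/\epsilon^2)$, thresholding the sum of $\ell$ bits gives monotone functions $g_0,g_1$ whose means on uniform bits are within $\epsilon$ of $1/3$ and $2/3$. Output $g_{h_0(x)}(h_1(x),\dots,h_\ell(x))$.

For a bag $\{x,y\}$, the pairs $(h_i(x),h_i(y))$ with $i\ge1$ are independent pairs of uniform bits with a common correlation $\rho$. If the bag is monochromatic then $\rho\ge0$. The noise stability of a function at $\rho\ge0$ is at least its squared mean, so the bag is satisfied with probability at least $(2/3-\epsilon)^2$. The same bound holds for single points. If the bag is mixed then $\rho\le0$, so the conditional mean of the label of $y$ is a decreasing function of the bits of $x$. By Harris's inequality, the two labels have nonpositive covariance. They therefore differ with probability at least $p+p'-2pp'\ge4/9-O(\epsilon)$, where their means $p,p'$ are each within $\epsilon$ of $1/3$ or $2/3$. Repetition, uniform convergence for this class of VC dimension $O_\epsilon(d)$, and rescaling $\epsilon$ finish the proof.
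\end{proof}

\section{Conclusion}

We have found the best accuracy with which half-spaces can be efficiently and properly learned from label proportions, for every bag size. With bags of two or three points, a linear program and a semidefinite program together are optimal. With four points, even inverse-polynomial accuracy is out of reach for any combination of half-spaces. Positive results for such hypotheses on larger bags must therefore assume something about the bags, as in~\cite{BSR}, or weaken the goal.

Several questions remain. Theorem~\ref{thm:four} uses points that are exponentially close together, and on the cube we rule out only constant accuracy, so the best accuracy there as a function of $d$ is open. We also do not know the threshold for bags of size three when the hypothesis is a function of constantly many half-spaces, or the thresholds when it is a polynomial threshold function.

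\end{document}
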